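\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PD}{\mathbb{PD}_d}
\newcommand{\SD}{\mathcal{SD}}
\newcommand{\Med}{\mathfrak{M}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\cSl}{\mathrm{cSl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pn}{\widehat P_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{\textbf{Part #1: #2.}}}

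\title{Error and breakdown of the scatter halfspace median\\
under $\alpha$-symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For elliptical data under Huber contamination, the scatter halfspace median has error of order $\varepsilon+\sqrt{d/n}$. \citet{BN} identified its target under $\alpha$-symmetry, but obtained no error bound for $\alpha\ne2$ and modified the depth instead. We prove upper and lower bounds for the unmodified estimator when $0<\alpha<2$. Let $\tau$ be the maximal depth. Under a two-sided bound on the marginal density, for $d\ge64$, $0<\varepsilon\le c\tau$ and large $n$, the worst-case relative error in operator norm has exact order $\min\{d\varepsilon/\tau,d^{2/\alpha-1}\}$. For independent symmetric $\alpha$-stable coordinates and $d\to\infty$ we prove more. The breakdown point is $(1+o(1))\tau\asymp d^{-(2-\alpha)/(2+2\alpha)}$. If $n\ge d^{4/\min\{\alpha,1\}}$ and $\varepsilon\le c\tau$, the worst-case relative error in trace norm has exact order $d(\varepsilon/\tau+\sqrt{d/(n\tau)})$. For such $n$ and clean data, all but $o(d)$ eigenvalues are overestimated by asymptotically the same relative amount, $\frac{2\sqrt{2\log2}}{1+\alpha}\sqrt{d/(n\tau)}$. Thus both terms of the elliptical rate fail by a power of the dimension for every $\alpha<2$.
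\end{abstract}

\noindent\textbf{MSC classes:} Primary 62G35; 62H12; Secondary 60E07

\section{Introduction: Scatter halfspace median without ellipticity}

Halfspace depth yields affine equivariant estimators of location and scatter that need no moments. The depth of a point $x$ with respect to a distribution $P$ on $\R^d$ is the infimum of the masses of the closed halfspaces containing $x$. The barycenter $T(P)$ of the deepest points is the \emph{halfspace median}. To define its counterpart for scatter, consider the slabs and co-slabs
\[
\Sl(\mu,u,t)=\{x\colon|\inner{x-\mu,u}|\le t\},\qquad
\cSl(\mu,u,t)=\{x\colon|\inner{x-\mu,u}|\ge t\}.
\]
We call $t$ their threshold. Write $\norm u_\Sigma=\sqrt{u\T\Sigma u}$. The \emph{scatter halfspace depth} \citep{Zhang,CGR,PVB} of a positive definite matrix $\Sigma\in\PD$ is
\[
\SD(\Sigma;P)=\inf_{u\ne0}\min\bigl\{P(\Sl(T(P),u,\norm u_\Sigma)),\,P(\cSl(T(P),u,\norm u_\Sigma))\bigr\}.
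\]
Its maximizers form a convex set $\Med(P)$, whose barycenter is the \emph{scatter halfspace median}. Our error bounds hold for all maximizers simultaneously.

For elliptical distributions this estimator is well understood. \citet{CGR} proved that it attains the optimal operator norm rate $\varepsilon+\sqrt{d/n}$ from $n$ observations of $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary. At the normal distribution with known center, \citet{AR} computed its maximum bias, which does not depend on $d$, and its breakdown point, which is $1/3$.

Much less is known for $\alpha$-symmetric distributions, of which the spherical ones are the case $\alpha=2$. \citet[Theorem~4.4]{PVB} found the deepest matrix for independent Cauchy coordinates and observed that its depth tends to zero with $d$. \citet{Nagy} computed the depth function for all $\alpha$. \citet[Theorems~6 and~7]{BN} identified its unique maximizer and proved consistency. In their Section~S.2 they explain why their method gives no rate for $\alpha\neq 2$. They then introduce an $\alpha$-scatter depth, for which they recover the rate $\varepsilon+\sqrt{d/n}$, but which depends on $\alpha$ and on the coordinate axes. This leaves open whether the obstruction lies in the proof or in the estimator.

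We show that a concentration inequality does hold for the standard estimator, but that it necessarily contains additional powers of $d$. For independent Cauchy coordinates and large $d$, our results read as follows.
\begin{enumerate}[label=(\roman*)]
\item For $C\sqrt{d/n}\le\varepsilon\le cd^{-1/4}$, the worst-case relative error in operator norm has order $d^{5/4}\varepsilon$.
\item The breakdown point is $(2/\pi+o(1))\,d^{-1/4}$.
\item For $\varepsilon=0$ and $n\ge d^4$, all but $o(d)$ eigenvalues have relative error $(\sqrt{\pi\log2}+o(1))\,d^{5/8}/\sqrt n$.
\end{enumerate}
These are statements about the scatter halfspace median, not minimax lower bounds.

Section~\ref{sec:2} contains preliminaries. Section~\ref{sec:3} gives the concentration inequality and shows that its contamination term is sharp. Section~\ref{sec:4} treats the breakdown point. Section~\ref{sec:5}, the main part of the paper, determines the exact sampling error in trace norm for stable coordinates. The constant $\sqrt{2\log2}$ appears there because the slabs orthogonal to the $2^d$ sign vectors behave like the random energy model of \citet{Derrida}.

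\smallskip\noindent\textbf{Notations.}
Throughout, $\alpha\in(0,2)$ is fixed and $d\ge2$. Let $\U=\{u\in\R^d\colon\norm u_\alpha=1\}$ and $\V=\{-1,1\}^d$, and put $u_v=d^{-1/\alpha}v\in\U$ for $v\in\V$. The canonical basis is $e_1,\dots,e_d$, and $\one=(1,\dots,1)\T$. Let $\beta=\alpha/(\alpha-1)$ if $\alpha>1$ and $\beta=\infty$ otherwise, so that $\max_{u\in\U}\inner{x,u}=\norm x_\beta$. For a symmetric matrix, $\norm\cdot_\op$ and $\norm\cdot_\tr$ are the maximum and the sum of the absolute values of its eigenvalues. The set $\mathcal W_\theta$ consists of the symmetric $d\times d$ matrices with zero diagonal and operator norm at most $\theta$. Positive constants $c,C$ may change between lines. They depend only on $\alpha$ and on the constant $\kappa$ introduced below.

We write $\Delta(R,R')=\sup_A|R(A)-R'(A)|$, with $A$ ranging over halfspaces, and
\[
r_n=\sqrt{(d+\log(1/\delta))/n},\qquad\delta\in(0,1).
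\]
By the Vapnik--Chervonenkis (VC) inequality, the empirical distribution $\Pn$ of a random sample from $R$ satisfies
\begin{equation}\label{eq:VC}
\prob\bigl(\Delta(\Pn,R)\le Cr_n\bigr)\ge1-\delta.
\end{equation}

\section{Preliminaries on $\alpha$-symmetric distributions and sign vectors}\label{sec:2}

A vector $X\sim P$ is \emph{$\alpha$-symmetric} if $\inner{X,u}$ has the distribution of its first coordinate $X_1$ for every $u\in\U$. Let $H(t)=\prob(|X_1|\le t)$. We always assume that $H(0)=0$ and that $H$ is continuous and strictly increasing on $[0,\infty)$. Put $\rho=d^{1/2-1/\alpha}$, and define $\sigma$ and $\tau=\tau_d$ by
\begin{equation}\label{eq:tau}
H(\sigma\rho)=1-H(\sigma)=\tau.
\end{equation}
By \citet[Theorem~7]{BN}, $\Med(P)=\{\sigma^2I\}$ and the maximal depth is $\tau$. Behind this result are the inequalities $\rho\le\norm u_2\le1$ on $\U$, with equality at the vectors $u_v$ and $\pm e_j$, respectively. We shall use a refinement of the second one. If $u\in\U$ and $y=1-\max_j|u_j|^\alpha$, then
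\begin{equation}\label{eq:axis}
\norm u_2^2\le\max_j|u_j|^{2-\alpha}=(1-y)^{2/\alpha-1}\le1-c_\alpha y,\qquad c_\alpha=\min\{1,2/\alpha-1\}.
\end{equation}
In Section~\ref{sec:3} we impose a growth condition at the two thresholds in~\eqref{eq:tau}.
\begin{enumerate}[label=$(\mathsf A)$]
\item\label{A} For some $\kappa\in(0,1]$, the variable $|X_1|$ has a density $H'$ such that $\sigma\rho H'/\tau\in[\kappa,1/\kappa]$ on $[0,2\sigma\rho]$ and $\sigma H'/\tau\in[\kappa,1/\kappa]$ on $[\sigma/2,2\sigma]$.
\end{enumerate}
It holds for some $\kappa$ whenever $X_1$ has a positive continuous density.

\begin{example}\label{ex:stable}
In the \emph{stable model}, the coordinates of $X$ are independent with characteristic function $\exp(-|t|^\alpha)$. Their density $f$ is even, positive and smooth with bounded derivatives, and $t^{1+\alpha}f(t)$ has a finite positive limit as $t\to\infty$ \citep{Zolotarev}. Let $d\to\infty$. Then $\rho\to0$, so \eqref{eq:tau} forces $\tau\to0$, $\sigma\rho\to0$ and $\sigma\to\infty$. Hence $\tau\sim2f(0)\sigma\rho$ and $\tau\asymp\sigma^{-\alpha}$, which gives
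\[
\tau\asymp d^{-\gamma},\qquad\gamma=\frac{2-\alpha}{2+2\alpha}\in(0,1).
\]
In fact $\tau d^\gamma$ converges. The two functions in~\ref{A} are uniformly asymptotic to $1$ and $\alpha(t/\sigma)^{-1-\alpha}$, respectively. So \ref{A} holds for all $d$ with $\kappa$ depending only on $\alpha$. For $\alpha=1$ we have $\tau=(2/\pi)\arctan(d^{-1/4})$.
\end{example}

The next lemma produces sign vectors with prescribed correlations. The use of the sine is due to \citet{Krivine}.

\begin{lemma}\label{lem:signs}
Let $W\in\mathcal W_\theta$ with $\theta\le1/2$. There is a distribution $\nu_W$ on $\V$ with
\[
\sum_v\nu_W(v)\,vv\T=I+W,\qquad\sum_v\nu_W(v)^2\le2^{-d}e^{4\theta^2d}.
\]
\end{lemma}

\begin{proof}
Let $A_{ij}=\sin(\pi W_{ij}/2)$. The $m$-th entrywise power of $W$ has operator norm at most $\theta^m$, so $\norm A_\op\le\sinh(\pi\theta/2)\le1.74\,\theta\le0.87$. Let $\nu_W$ be the distribution of the coordinate signs of a $N(0,I+A)$ vector. Its correlations are $(2/\pi)\arcsin A_{ij}=W_{ij}$. Write $\varphi_S$ for the $N(0,S)$ density. The Cauchy--Schwarz inequality on each orthant gives
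\[
2^d\sum_v\nu_W(v)^2\le\int\varphi_{I+A}^2/\varphi_I=\det(I-A^2)^{-1/2}\le\exp(d\norm A_\op^2).\qedhere
\]
\end{proof}

Part~(ii) below is a quantitative form of the uniqueness argument of \citet[Lemma~8]{BN}, which is the case $t=0$.

\begin{lemma}\label{lem:trace}
Let $B$ and $E$ be symmetric $d\times d$ matrices.
\begin{enumerate}[label=(\roman*)]
\item If all $B_{jj}\le0$ and $\theta\le1/2$, then $\tr(B(I+W))\le-\frac\theta2\norm B_\tr$ for some $W\in\mathcal W_\theta$.
\item If $t\ge0$, all $E_{jj}\le t$, and $v\T Ev\ge-td$ for all $v\in\V$, then $\norm E_\tr\le9td$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $B$ into its diagonal part $B_1$ and off-diagonal part $B_0$. Choose a symmetric $S$ with $\norm S_\op\le1$ and $\tr(B_0S)=\norm{B_0}_\tr$. Then $W=-\frac\theta2(S-\mathrm{diag}(S))\in\mathcal W_\theta$ and $\tr(B(I+W))=-\norm{B_1}_\tr-\frac\theta2\norm{B_0}_\tr$. This proves~(i). For~(ii), apply~(i) to $B=E-tI$ with $\theta=1/2$. Averaging $v\T Bv\ge-2td$ over $\nu_W$ gives $\norm B_\tr\le8td$.
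\end{proof}

\begin{note}
We write a deepest matrix of the sample as $\widehat\Sigma=\sigma^2M$, and call $E=M-I$ its \emph{relative error}. By affine equivariance, all results carry over to $AX+b$ with $A$ non-singular, if we set $M=\sigma^{-2}A^{-1}\widehat\Sigma(A^{-1})\T$.
\end{note}

\section{Estimation of scatter halfspace median under contamination}\label{sec:3}

We first control the effect of estimating the center.

\begin{lemma}\label{lem:center}
Let $P$ be $\alpha$-symmetric, let $Q_0$ be symmetric about the origin, and let $0\le\varepsilon_0\le1/2$. Suppose that $\Delta(R,(1-\varepsilon_0)P+\varepsilon_0Q_0)\le\eta\tau$. Then $\mu=T(R)$ satisfies
\begin{equation}\label{eq:center}
H(\norm\mu_\beta)\le8\eta\tau.
\end{equation}
If also \ref{A} holds and $\eta\le\kappa/32$, then $\norm\mu_\beta\le\sigma\rho/4$. Moreover, for $u\in\U$ and $|x|\le1/4$, the sets $S=\Sl(\mu,u,\sigma\rho(1+x))$ and $S'=\cSl(\mu,u,\sigma(1+x))$ satisfy
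\begin{equation}\label{eq:masses}
\begin{aligned}
R(S)&=\tau_0\,(1+\vartheta x+O(\eta))+\varepsilon_0Q_0(S),\\
R(S')&=\tau_0\,(1-\vartheta'x+O(\eta))+\varepsilon_0Q_0(S'),
\end{aligned}
\end{equation}
where $\tau_0=(1-\varepsilon_0)\tau$ and $\vartheta,\vartheta'\in[\kappa,1/\kappa]$ depend on $x$.
\end{lemma}

\begin{proof}
Under the mixture, the origin has halfspace depth at least $1/2$, so $\mu$ has depth at least $1/2-2\eta\tau$. Suppose $h=\norm\mu_\beta>0$, and take $u\in\U$ with $\inner{\mu,u}=h$. The halfspace $\{\inner{\cdot,u}\ge h\}$ has $P$-mass $(1-H(h))/2$ and $Q_0$-mass at most $1/2$. This gives~\eqref{eq:center}. Under~\ref{A} it follows that $h\le8\eta\sigma\rho/\kappa$. A slab or co-slab with center $\mu$, direction in $\U$ and threshold $t$ lies between those with center $0$ and thresholds $t\pm h$. Its masses under $R$ and under the mixture differ by at most $2\eta\tau$. Now \eqref{eq:masses} follows from \eqref{eq:tau} and~\ref{A}.
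\end{proof}

\begin{theorem}\label{th:contamination}
Let $P$ be $\alpha$-symmetric and satisfy~\ref{A}. There are constants $c,C>0$ with the following property. Let $\Pn$ be based on a random sample from $(1-\varepsilon)P+\varepsilon Q$, where $\varepsilon+r_n\le c\tau$. Each statement below holds with probability at least $1-\delta$, simultaneously for all $\widehat\Sigma\in\Med(\Pn)$.
\begin{enumerate}[label=(\roman*)]
\item For any $Q$,
\[
\norm E_\tr\le C\,\frac{d(\varepsilon+r_n)}\tau,\qquad
\norm E_\op\le C\min\Bigl\{\frac{d(\varepsilon+r_n)}\tau,\ d^{2/\alpha-1}\Bigr\}.
\]
\item If $r_n\le c\varepsilon$ and $Q$ is the point mass at the origin, then $\norm E_\tr\ge c\,d\varepsilon/\tau$.
\item If $d\ge64$ and $r_n\le c\min\{\varepsilon,\tau d^{2/\alpha-2}\}$, then, for a suitable $Q$ not depending on $n$,
\[
\norm E_\op\ge c\min\Bigl\{\frac{d\varepsilon}\tau,\ d^{2/\alpha-1}\Bigr\}.
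\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event in~\eqref{eq:VC} and apply Lemma~\ref{lem:center} to $R=\Pn$.

\proofpart{(i)}{Upper bound}
Take $\varepsilon_0=0$ and $\eta=(\varepsilon+Cr_n)/\tau$. Since $\rho\le\norm u_2\le1$ on $\U$, formula~\eqref{eq:masses} with $x=0$ shows that $\sigma^2I$ has depth at least $\tau(1-C\eta)$. So does $\sigma^2M$. Formula~\eqref{eq:masses} with $x=\pm C'\eta$ and $C'$ large then gives
\[
\rho(1-C'\eta)\le\norm u_M\le1+C'\eta\qquad\text{for all }u\in\U.
\]
At $u=e_j$ and $u=u_v$ these are the hypotheses of Lemma~\ref{lem:trace}(ii) with $t=3C'\eta$. Thus $\norm E_\op\le\norm E_\tr\le27C'\eta d$. Also $\norm u_M\le2\le2\norm u_2/\rho$ on $\U$, so $\norm E_\op\le4\rho^{-2}=4d^{2/\alpha-1}$.

\medskip
In the remaining parts, $\eta=Cr_n/\tau$, $a=\varepsilon_0/\tau\le1$ and $b=c_1a$. We first choose $c_1$ small, and then $c$ so small that $\eta$ is a sufficiently small multiple of $b$.

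\proofpart{(ii)}{Contamination at the origin}
Take $\varepsilon_0=\varepsilon$ and $Q_0=Q$. All slabs of the matrix $\sigma^2(1-b)^2I$ contain the origin. By~\eqref{eq:masses}, its depth is at least
\[
\tau_0\bigl(1+\min\{a-b/\kappa,\ \kappa b\}-C\eta\bigr)\ge\tau_0(1+\kappa b/2).
\]
The co-slab $\cSl(\mu,e_j,\sigma(1-\kappa^2b/4))$ misses the origin, so it has the smaller mass at most $\tau_0(1+\kappa b/4+C\eta)$. Hence $M_{jj}\le1-\kappa^2b/4$ for all $j$, and $\norm E_\tr\ge|\tr E|\ge\kappa^2bd/4$.

\proofpart{(iii)}{Contamination on a diagonal}
Let $\varepsilon_0=\min\{\varepsilon,\tau d^{2/\alpha-2}\}$, let $Q_0$ be uniform on the two points $\pm\frac\sigma4\one$, and set $Q=(\varepsilon_0/\varepsilon)Q_0+(1-\varepsilon_0/\varepsilon)P$. The data then come from $(1-\varepsilon_0)P+\varepsilon_0Q_0$. We claim that
\begin{equation}\label{eq:spike}
\SD(\sigma^2M_0;\Pn)\ge\tau_0(1+\kappa b/4),\qquad\text{where }M_0=(1-3b)I+b\,\one\one\T.
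\end{equation}
Let $u\in\U$ and $z=\inner{\one,u}$, and let $y$ be as in~\eqref{eq:axis}. Put $D=\max\{1,d^{2-2/\alpha}\}$, so that $bD\le c_1$. After its largest coordinate is removed, $u$ has $1$-norm at most $\sqrt D\,y^{1/\alpha}$. Hence $z^2\le2+2Dy$, and
\[
\norm u_{M_0}^2\le(1-3b)(1-c_\alpha y)+2b+2bDy\le1-b.
\]
So every co-slab of $\sigma^2M_0$ has mass at least $\tau_0(1+\kappa b/2-C\eta)$. If $|z|\ge2\rho$, then $\norm u_{M_0}^2\ge(1+b)\rho^2$, and the slab has mass at least $\tau_0(1+\kappa b/3-C\eta)$. If $|z|<2\rho$, then
\[
|\inner{\pm\tfrac\sigma4\one-\mu,u}|\le\tfrac34\sigma\rho\le\sigma\rho(1-3b)\le\sigma\norm u_{M_0}.
\]
In this case the slab contains both atoms, and its mass is at least $\tau_0(1+a-3b/\kappa-C\eta)$. This proves~\eqref{eq:spike}.

Now consider a maximizer $\sigma^2M$. The co-slab $\cSl(\mu,e_j,\sigma)$ misses both atoms and has mass at most $\tau_0(1+C\eta)$. By~\eqref{eq:spike}, $M_{jj}<1$ for all $j$, so $\tr E<0$.

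Let $\ell$ be the least integer with the parity of $d$ such that $\ell\ge8\sqrt d$. Since $d\ge64$, we have $\ell\le\min\{d,9\sqrt d\}$. If $v\in\V$ and $\inner{\one,v}=\ell$, then $|\inner{\pm\frac\sigma4\one-\mu,u_v}|\ge\frac74\sigma\rho$. So $\Sl(\mu,u_v,\sigma\rho(1+\kappa^2b/8))$ misses both atoms and has mass at most $\tau_0(1+\kappa b/8+C\eta)$. By~\eqref{eq:spike}, $\norm{u_v}_M>\rho(1+\kappa^2b/8)$, and therefore $v\T Ev\ge\kappa^2bd/4$. The average of $vv\T$ over all these $v$ is $(1-q)I+q\one\one\T$, where
\[
0<q=\frac{\ell^2-d}{d(d-1)}\le\min\Bigl\{1,\frac{80}{d-1}\Bigr\}.
\]
Thus $(1-q)\,\tr E+q\,\one\T E\one\ge\kappa^2bd/4$. As $\tr E<0$, we obtain $\norm E_\op\ge\one\T E\one/d\ge\kappa^2b(d-1)/320$.
\end{proof}

\begin{note}
Under their growth condition and for large $n$, \citet[Theorem~11]{BN} show that the $\alpha$-scatter median $\widetilde\Sigma$ satisfies $\sup_{u\in\U}|\norm{\widetilde\Sigma^{1/2}u}_\alpha-H^{-1}(1/2)|=O(\varepsilon+r_n)$. Inserting eigenvectors turns this into a bound on the relative error in operator norm. The two estimators can therefore be compared in the same loss. In the stable model with small $\varepsilon$ and large $n$, the standard one is worse by a factor of order at least $d^{1+\gamma}$.
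\end{note}

\section{Breakdown point of scatter halfspace median}\label{sec:4}

We say that breakdown occurs at $\varepsilon$ unless there is a compact set $\mathcal K\subset\PD$ such that $\emptyset\ne\Med((1-\varepsilon)P+\varepsilon Q)\subseteq\mathcal K$ for all $Q$. The \emph{breakdown point} $\varepsilon^*$ is the infimum of the values at which breakdown occurs. The next result shows that the restriction $\varepsilon\le c\tau$ in Theorem~\ref{th:contamination} has the correct order in the stable model.

\begin{theorem}\label{th:breakdown}
For every $\alpha$-symmetric $P$ and $d\ge3$, we have $\varepsilon^*\le\tau_{d-1}/(1+\tau_{d-1})$, where $\tau_{d-1}$ is computed from the same function $H$. In the stable model, $\varepsilon^*/\tau_d\to1$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Write $\rho',\sigma',\tau'$ for the quantities in~\eqref{eq:tau} in dimension $d-1$.

\proofpart{(i)}{Upper bound}
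Let $\varepsilon=\tau'/(1+\tau')$, so that $\varepsilon=(1-\varepsilon)\tau'$. Let $R_r=(1-\varepsilon)P+\varepsilon Q_r$, with $Q_r$ uniform on $\pm re_1$. By~\eqref{eq:center}, $T(R_r)=0$. Fix a compact set $\mathcal K\subset\PD$. We show that it contains no maximizer when $r$ is large.

Let $\Sigma\in\mathcal K$ and $t^2=\max_{j\ge2}\Sigma_{jj}$. One coordinate co-slab of $\Sigma$ has mass $(1-\varepsilon)(1-H(t))$. Next consider the vectors $u=(\pm\omega,(d-1)^{-1/\alpha}v)$ with $\omega>0$ and $v\in\{-1,1\}^{d-1}$. They satisfy $\norm u_\alpha^2\ge1+\omega^\alpha$. By averaging, one of them has $\norm u_\Sigma^2\le(t\rho')^2(1+C_{\mathcal K}\omega^2)$. Since $\alpha<2$, we can fix $\omega$ such that $\chi^2=(1+C_{\mathcal K}\omega^2)/(1+\omega^\alpha)<1$. For large $r$, uniformly over $\mathcal K$, the corresponding slab misses $\pm re_1$. Hence
\[
\limsup_{r\to\infty}\sup_{\Sigma\in\mathcal K}\SD(\Sigma;R_r)\le(1-\varepsilon)\sup_{t>0}\min\{1-H(t),H(\chi t\rho')\}<(1-\varepsilon)\tau'.
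\]

Compare this with $\sigma'^2M_m$, where $M_m=\mathrm{diag}(m,1,\dots,1)$. H\"older's inequality gives
\[
\norm u_{M_m}\ge\rho_m:=\bigl(d-1+m^{-\alpha/(2-\alpha)}\bigr)^{1/2-1/\alpha}\qquad\text{on }\U,
\]
so each slab has mass at least $(1-\varepsilon)H(\sigma'\rho_m)$. A co-slab containing the atoms has mass at least $\varepsilon=(1-\varepsilon)\tau'$. If the co-slab in direction $u\in\U$ misses them, then $r^2u_1^2<\sigma'^2(mu_1^2+1)$. In that case $\norm u_{M_m}\le1+o(1)$ as $r\to\infty$, and the mass is at least $(1-\varepsilon)\tau'-o(1)$. Therefore
\[
\liminf_{r\to\infty}\SD(\sigma'^2M_m;R_r)\ge(1-\varepsilon)H(\sigma'\rho_m),
\]
and the right-hand side tends to $(1-\varepsilon)\tau'$ as $m\to\infty$. So breakdown occurs at $\varepsilon$.

\proofpart{(ii)}{Lower bound in the stable model}
Fix $\theta\in(0,1)$, let $\varepsilon\le(1-\theta)\tau$, and put $R=(1-\varepsilon)P+\varepsilon Q$. By~\eqref{eq:center}, $\norm{T(R)}_\beta\to0$ uniformly in $Q$. The continuity of $f$ at zero and its tail behavior give $\SD(\sigma^2I;R)\ge(1-o(1))\tau$. For large $d$, all slabs and co-slabs of a matrix at least this deep have $P$-mass at least $\theta\tau/2$. Their thresholds for $u\in\U$ are therefore bounded away from zero and infinity, uniformly in $Q$. So these matrices lie in one compact subset of $\PD$. A maximizer exists because the depth is upper semicontinuous \citep[Theorem~3.1]{PVB}. Thus $\varepsilon^*\ge(1-\theta)\tau$. Finally, $\tau_{d-1}\sim\tau_d\to0$ by Example~\ref{ex:stable}.
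\end{proof}

\section{Exact error of scatter halfspace median in the stable model}\label{sec:5}

Throughout this section, $P$ is the stable model, $d\to\infty$, and $n$, $\varepsilon$, $Q$ may depend on $d$. An event holds \emph{with high probability} if its probability tends to one. Put
\[
s=\sqrt{\frac d{n\tau}},\qquad\lambda=\sqrt{2\log2},\qquad L=\log d,\qquad n_d=d^{4/\min\{\alpha,1\}}.
\]
If $n\ge n_d/2$, then $\tau\asymp d^{-\gamma}$ gives
\begin{equation}\label{eq:small}
s\le Cd^{-(1-\gamma)/2}\min\{1/d,\rho^2\}.
\end{equation}

\begin{theorem}\label{th:exact}
In the stable model, let $d\to\infty$ and $n\ge n_d$.
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon=0$, then
\[
\sup_{\widehat\Sigma\in\Med(\Pn)}\ \frac1d\,\Bigl\lVert\frac Es-\frac{2\sqrt{2\log2}}{1+\alpha}\,I\Bigr\rVert_\tr\longrightarrow0\quad\text{in probability}.
\]
\item There are $c,C>0$ such that the following holds for $\varepsilon\le c\tau$. For any $Q$, with high probability all $\widehat\Sigma\in\Med(\Pn)$ satisfy $\norm E_\tr\le Cd(\varepsilon/\tau+s)$. For a suitable $Q$, with high probability all of them satisfy $\norm E_\tr\ge cd(\varepsilon/\tau+s)$.
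\end{enumerate}
\end{theorem}

The error is driven by the $2^d$ slabs $S_v=\Sl(0,u_v,\sigma\rho)$, each of $P$-mass $\tau$. For a clean sample, define their standardized deficits
\[
Z_v=\frac{\tau-\Pn(S_v)}{\tau s},\qquad v\in\V.
\]
Section~\ref{sec:local} reduces the sample depth to these variables. The estimator must widen the slabs with large deficits, and it has $d(d-1)/2$ off-diagonal entries with which to do so. Section~\ref{sec:deficits} shows that these slabs are too evenly spread for the off-diagonal entries to help. The whole matrix must then be inflated.

\subsection{Local expansion of the sample depth}\label{sec:local}

We use the relative form of the VC inequality \citep{LLS,HS}. For a class of VC dimension $d'$ and $p,\theta,\delta\in(0,1/2)$, if $n\theta^2p\ge C(d'\log(1/p)+\log(1/\delta))$, then with probability at least $1-\delta$ all sets $A$ of the class satisfy
\begin{equation}\label{eq:relative}
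|\Pn(A)-P(A)|\le\theta\max\{P(A),p\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\Pn$ be based on $n\ge n_d/2$ observations from $P$. With high probability, $\max_v|Z_v|\le\lambda+o(1)$ and
\begin{align}
\Pn\bigl(\Sl(\mu,u_v,\sigma\rho(1+x))\bigr)/\tau&=1+x-sZ_v+o(|x|+s),\label{eq:a}\\
\Pn\bigl(\cSl(\mu,e_j,\sigma(1+x))\bigr)/\tau&=1-\alpha x+o(|x|+s),\label{eq:b}\\
\Pn\bigl(\Sl(\mu,u,\sigma\norm u_2(1+x))\bigr)/\tau&\ge1+x-s\lambda-o(|x|+s),\label{eq:c}\\
\Pn\bigl(\cSl(\mu,u,\sigma\norm u_2(1+x))\bigr)/\tau&\ge1-\alpha x-o(|x|+s),\label{eq:d}
\end{align}
uniformly in $\norm\mu_\beta\le s$, $|x|\le d^{-1/2}$, $v\in\V$, $j\le d$ and $u\in\U$.
\end{lemma}

\begin{proof}
The function $a\mapsto\prob(|X_1-a|\le t)$ is even, and its second derivative is bounded by $2t\norm{f''}_\infty$. Moving the center from $0$ to $\mu$ thus changes the mass of a slab with threshold of order $\sigma\rho$ by $O(\tau s^2)$. For a co-slab with threshold near $\sigma$, the change is $O(\tau s/\sigma)=o(\tau s)$. By Example~\ref{ex:stable}, for $y=o(1)$ and $u\in\U$,
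\begin{equation}\label{eq:pop}
\begin{aligned}
P\bigl(\Sl(\mu,u,\sigma\rho(1+y))\bigr)/\tau&=1+y+o(|y|+s),\\
P\bigl(\cSl(\mu,u,\sigma(1+y))\bigr)/\tau&=1-\alpha y+o(|y|+s).
\end{aligned}
\end{equation}

\proofpart{1}{Empirical estimates}
For a set $A$ of mass $\tau$, Bernstein's inequality gives
\[
\prob\bigl(|\Pn(A)-\tau|>\tau sz\bigr)\le2\exp\bigl(-dz^2/(2+sz)\bigr).
\]
By union bounds, with high probability $\max_v|Z_v|\le\lambda+o(1)$, and the $d$ co-slabs $S'_j=\cSl(0,e_j,\sigma)$ have empirical mass $\tau+o(\tau s)$.

Slabs, co-slabs and differences of two such sets form a class of VC dimension $O(d)$. Apply~\eqref{eq:relative} with $\delta=1/d$, first for $(p,\theta)=(\tau,sL)$ and then for $(p,\theta)=(\tau/L^4,sL^3)$. In both cases $n\theta^2p=dL^2$. So with high probability all slabs and co-slabs $A,A'$ satisfy
\begin{align}
|(\Pn-P)(A)|&\le2\tau sL&&\text{if }P(A)\le2\tau,\label{eq:crude}\\
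|(\Pn-P)(A)-(\Pn-P)(A')|&\le2\tau s/L&&\text{if }P(A\triangle A')\le\tau/L^4.\label{eq:fine}
\end{align}

\proofpart{2}{Directions near a diagonal or an axis}
Fix $c>0$. Suppose $\norm{u-u_v}_\alpha\le\rho d^{-c}$, and let $A=\Sl(\mu,u,\sigma\rho(1+x))$. If $X\in A\triangle S_v$, then
\[
|\inner{X,u-u_v}|>\sigma\rho d^{-c/2}\qquad\text{or}\qquad
\bigl||\inner{X,u_v}|-\sigma\rho\bigr|\le s+\sigma\rho(d^{-1/2}+d^{-c/2}).
\]
The first event has probability at most $1-H(\sigma d^{c/2})=O(\tau d^{-c\alpha/2})$. The second has probability $O(s+\tau d^{-1/2}+\tau d^{-c/2})$. Both are $o(\tau/L^4)$. By \eqref{eq:pop} and~\eqref{eq:fine}, formula~\eqref{eq:a} holds, even with $u$ in place of $u_v$ on its left-hand side.

Now replace $\rho$ by $1$ and $S_v$ by $S'_j$, and use $H'=O(\tau/\sigma)$ near $\sigma$. The same argument proves~\eqref{eq:b}, even with $e_j$ replaced by any $u\in\U$ such that $\norm{u\mp e_j}_\alpha\le d^{-c}$.

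\proofpart{3}{All directions}
If $\norm u_2\ge\rho(1+3sL)$, the slab in~\eqref{eq:c} contains the slab with threshold $\sigma\rho(1+3sL)(1+x)$. Then \eqref{eq:c} follows from \eqref{eq:pop} and~\eqref{eq:crude}.

Otherwise, put $z_j=d^{1/\alpha}|u_j|$. The mean of $z_j^\alpha$ is $1$, and the mean of $z_j^2$ is at most $1+7sL$. We have
\[
z^2-1-\tfrac2\alpha(z^\alpha-1)\ge c(z-1)^2\qquad\text{for }z\ge0.
\]
Indeed, the left-hand side is positive for $z\ne1$, has second derivative $4-2\alpha>0$ at $1$, and is asymptotic to $z^2$. So the mean of $(z_j-1)^2$ is at most $CsL$. Let $v\in\V$ be the sign vector of $u$. Jensen's inequality and~\eqref{eq:small} give $\norm{u-u_v}_\alpha\le C\sqrt{sL}\le\rho d^{-c}$. Since $\norm u_2\ge\rho$, Part~2 yields~\eqref{eq:c}.

Similarly, \eqref{eq:d} follows from \eqref{eq:pop} and~\eqref{eq:crude} if $\norm u_2\le1-3sL/\alpha$. Otherwise $y\le CsL$ in~\eqref{eq:axis}, so $\norm{u\mp e_j}_\alpha\le d^{-c}$ for some $j$. Since $\norm u_2\le1$, Part~2 yields~\eqref{eq:d}.
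\end{proof}

\subsection{Slabs with nearly maximal deficit}\label{sec:deficits}

We first describe the dependence between the slabs $S_v$.

\begin{lemma}\label{lem:kernel}
We have $P(S_v\cap S_{v'})=K(\inner{v,v'}/d)$, where $K(q)=\sum_{m\ge0}w_mq^m$. The coefficients are non-negative, vanish for odd $m$, sum to $\tau$, and satisfy $w_0\ge\tau^2$. Moreover, $K(q)\le C\tau^2(1-|q|)^{-1/\alpha}$ for $|q|<1$.
\end{lemma}

\begin{proof}
For $q\in[-1,1]$, let $Y=(\frac{1+q}2)^{1/\alpha}X_1$ and $Y'=(\frac{1-q}2)^{1/\alpha}X_2$, and define
\[
K(q)=\prob\bigl(|Y+Y'|\le\sigma\rho,\ |Y-Y'|\le\sigma\rho\bigr).
\]
Splitting the coordinates according to whether $v_j=v'_j$ gives the first claim. The event forces $|Y|,|Y'|\le\sigma\rho$. As $f$ is bounded and $\sigma\rho\asymp\tau$, the last claim follows.

By the LePage representation \citep[Theorem~1.4.2]{ST}, $X_1$ is distributed as $c\sum_i\epsilon_i\Gamma_i^{-1/\alpha}$. Here $\Gamma_i$ are the arrival times of a unit Poisson process, and $\epsilon_i$ are independent fair signs. Let $\epsilon'_i$ equal $\epsilon_i$ with probability $(1+q)/2$ and $-\epsilon_i$ otherwise, independently. By Poisson thinning, the series with signs $\epsilon$ and $\epsilon'$ are jointly distributed as $(Y+Y',Y-Y')$. Thus $K(q)=\E\,\psi_\Gamma(\epsilon)\psi_\Gamma(\epsilon')$, where $\psi_\Gamma$ is the indicator that the series lies in $[-\sigma\rho,\sigma\rho]$. Expanding $\psi_\Gamma$ in the Walsh basis gives the power series, with $w_m=\E\sum_{|J|=m}\widehat\psi_\Gamma(J)^2$. The odd coefficients vanish because $\psi_\Gamma$ is even. Finally, $K(1)=\tau$, and $w_0\ge\tau^2$ by Jensen's inequality.
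\end{proof}

The next lemma is a version of the standard smooth maximum argument; see \citet{CCK}. We include the proof because we need the dependence on the variance.

\begin{lemma}\label{lem:gauss}
Let $y_1,\dots,y_n$ be i.i.d.\ centered vectors in $[-1,1]^N$ whose coordinates have variance at most $w$. Let $G$ be centered Gaussian with the covariance of $\sum_iy_i$. For $0<t\le1$,
\[
\Bigl|\E\max_j\sum_iy_{ij}-\E\max_jG_j\Bigr|\le\frac{\log N}t+Ct^2nw.
\]
\end{lemma}

\begin{proof}
The function $\Phi(z)=t^{-1}\log\sum_je^{tz_j}$ lies between $\max_jz_j$ and $\max_jz_j+t^{-1}\log N$. Take $G$ and copies $y'_i$ of $y_i$ independent of everything else, and put $Y_r=\sqrt r\sum_iy_i+\sqrt{1-r}\,G$. Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm dr}\E\Phi(Y_r)=\frac12\sum_i\E\Bigl(r^{-1/2}D\Phi(Y_r)[y_i]-D^2\Phi(Y_r)[y'_i,y'_i]\Bigr).
\]
Expand the $i$-th term about $z^0=Y_r-\sqrt r\,y_i$, which is independent of $y_i$ and $y'_i$. In expectation, the first-order term vanishes and the second-order terms cancel. The remainders are bounded by expressions $|D^3\Phi(z)[a,a,y_i]|$ with $a\in\{y_i,y'_i\}$ and $\norm{z-z^0}_\infty\le1$. This derivative is $t^2$ times a mixed third central moment under the probability weights $\pi_j(z)\propto e^{tz_j}$. Its absolute value is therefore at most
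\[
2t^2\sum_j\pi_j(z)a_j^2\le2e^2t^2\sum_j\pi_j(z^0)a_j^2,
\]
whose expectation is at most $2e^2t^2w$. Sum over $i$ and integrate over $r\in(0,1)$.
\end{proof}

The following lemma is the core of the proof. It must hold uniformly over a set of dimension of order $d^2$, while the maximum of the $Z_v$ has only a concentration bound of order $e^{-cd}$. We gain the missing concentration by averaging over many weakly correlated sign vectors, a device that we borrow from the work of \citet{Subag} on spin glasses.

\begin{lemma}\label{lem:deficits}
Let $\Pn$ be based on $n\ge n_d$ observations from $P$. Fix $\theta\in(0,1/10]$ and let $k=\lceil dL^2\rceil$. With high probability, for every $W\in\mathcal W_\theta$ there are $v_1,\dots,v_k\in\V$ such that
\[
\Bigl\lVert\frac1k\sum_{l=1}^kv_lv_l\T-I-W\Bigr\rVert_\op\le2\theta^2,\qquad
\frac1k\sum_{l=1}^kZ_{v_l}\ge\lambda-15\theta^2.
\]
\end{lemma}

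\begin{proof}
Call $v,v'\in\V$ \emph{close} if $|\inner{v,v'}|>(1-1/L)d$. Each $v$ is close to $e^{o(d)}$ vectors. Fix $W\in\mathcal W_\theta$; all estimates below are uniform in $W$. Let $\mathcal T$ be the set of tuples $V=(v_1,\dots,v_k)$ with no two entries close and with $\norm{k^{-1}\sum_lv_lv_l\T-I-W}_\op\le\theta^2$. Part~3 shows that it is non-empty. Define
\[
g_V=2^{-d}\sum_{v\in\V}1_{S_v}-\frac1k\sum_l1_{S_{v_l}},\qquad
Y_W=\max_{V\in\mathcal T}\ n\int g_V\,\mathrm d\Pn.
\]
The functions $g_V$ are centered and bounded by one. With $\bar Z=2^{-d}\sum_vZ_v$ and $n\tau s=d/s$, we have
\begin{equation}\label{eq:Y}
Y_W=\frac ds\Bigl(\max_{V\in\mathcal T}\frac1k\sum_lZ_{v_l}-\bar Z\Bigr).
\end{equation}

\proofpart{1}{Variances}
Write $q_{ll'}=\inner{v_l,v_{l'}}/d$. The average $\bar K$ of $K(\inner{v,v'}/d)$ over $v'\in\V$ does not depend on $v$, and $\bar K\ge w_0$. Hence
\[
\E g_V(X)^2=k^{-2}\sum_{l,l'}K(q_{ll'})-\bar K\le k^{-2}\sum_{l,l'}\bigl(K(q_{ll'})-w_0\bigr).
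\]
For $|q|\le1-1/L$, Lemma~\ref{lem:kernel} gives $K(q)-w_0\le Cq^2K(1-1/L)\le C\tau^2L^{1/\alpha}q^2$. Also $k^{-2}\sum_{l,l'}q_{ll'}^2=d^{-2}\,\tr\bigl((k^{-1}\sum_lv_lv_l\T)^2\bigr)\le4/d$. Since $\tau$ decays as a power of $d$,
\begin{equation}\label{eq:var}
\E g_V(X)^2\le\frac\tau k+\frac{C\tau^2L^{1/\alpha}}d\le\frac{2\tau}k\qquad\text{for all }V\in\mathcal T.
\end{equation}

\proofpart{2}{Comparison with independent variables}
Let $(\zeta_v)_{v\in\V}$ be centered Gaussian with covariance $K(\inner{v,v'}/d)-\tau^2$. For $m_0=\lceil L^3\rceil$, Lemma~\ref{lem:kernel} gives
\[
\sum_{m\le m_0}w_m\le4K(1-1/m_0)\le C\tau^2m_0^{1/\alpha}=o(\tau).
\]
The kernel $\sum_{m>m_0}w_mq^m$ thus equals $(1-o(1))\tau$ at $q=1$. At pairs that are not close, its absolute value is at most $\tau e^{-L^2}$. The rest of the covariance is positive semi-definite, because $w_0\ge\tau^2$ and each power of $\inner{v,v'}$ is a positive semi-definite kernel. Since $ke^{-L^2}\to0$, we get
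\begin{equation}\label{eq:riesz}
\mathrm{Var}\Bigl(\sum_va_v\zeta_v\Bigr)\ge(1-o(1))\,\tau\sum_va_v^2
\end{equation}
whenever $a$ is supported on at most $2k$ vectors, no two of them close.

\proofpart{3}{A random code}
Let $N=\lfloor2^de^{-6\theta^2d}\rfloor$. Draw $N$ vectors independently from $\nu_W$, and give them independent standard normal marks $\xi$. Call a draw \emph{isolated} if no other draw is close to it. By the Cauchy--Schwarz inequality, the coordinatewise product of two draws equals any given vector with probability at most $\sum_v\nu_W(v)^2$. By Lemma~\ref{lem:signs}, a given draw fails to be isolated with probability at most
\[
Ne^{o(d)}2^{-d}e^{4\theta^2d}\le e^{-\theta^2d}.
\]

Consider the $k$ draws with the largest marks. The marks are independent of the draws, so these form a random sample from $\nu_W$, and with high probability all of them are isolated. The expected operator norm distance of their second moment matrix from $I+W$ is at most $C\sqrt{d\log d/k}\to0$ \citep[Theorem~5.6.1]{Vershynin}. Since $\log k=o(\log N)$, with high probability their marks all exceed $(1-o(1))\sqrt{2\log N}$.

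We can therefore fix the $N$ draws so that the following holds. Let $\mathcal T'\subseteq\mathcal T$ consist of the tuples whose entries are isolated draws. Then $\max_{V\in\mathcal T'}k^{-1}\sum_l\xi_{v_l}$ has median at least $(1-o(1))\sqrt{2\log N}$. It is a $1$-Lipschitz function of the marks, so its variance is at most one, and its expectation satisfies the same bound.

The difference of two averages over tuples in $\mathcal T'$ is covered by~\eqref{eq:riesz}. The Sudakov--Fernique inequality now gives
\begin{equation}\label{eq:SF}
\E\max_{V\in\mathcal T}\frac1k\sum_l\zeta_{v_l}\ge(1-o(1))\sqrt{2\tau\log N}\ge(\lambda-11\theta^2)\sqrt{\tau d}.
\end{equation}

\proofpart{4}{Return to the sample}
The Gaussian process $k^{-1}\sum_l\zeta_{v_l}-2^{-d}\sum_v\zeta_v$ has the covariance of $(g_V(X))_{V\in\mathcal T}$, and its expected maximum is the left-hand side of~\eqref{eq:SF}. By~\eqref{eq:small}, $ks\to0$. Apply Lemma~\ref{lem:gauss} with $\log|\mathcal T|\le kd$, $w=2\tau/k$ and $t=(ks)^{2/3}$. The error is $O((ks)^{1/3}d/s)=o(d/s)$. Since $\sqrt{n\tau d}=d/s$, we obtain
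\[
\E Y_W\ge(\lambda-12\theta^2)\,d/s\ge d/s.
\]
For the supremum $Y$ of sums of $n$ i.i.d.\ centered terms that are bounded by one and have variance at most $w$, \citet[Theorem~1.2]{KR} prove that
\[
\prob(Y\le\E Y-x)\le\exp\bigl(-cx^2/(nw+\E Y+x)\bigr).
\]
By~\eqref{eq:var}, we may take $nw=2d/(ks^2)$. With $x=\theta^2\E Y_W$ this gives
\[
\prob\bigl(Y_W<(\lambda-14\theta^2)\,d/s\bigr)\le\exp\bigl(-c\theta^4\min\{kd,d/s\}\bigr)\le\exp(-c\theta^4d^2L^2).
\]
The set $\mathcal W_\theta$ has a $\theta^2$-net in operator norm with at most $(3/\theta)^{d^2}$ elements. So with high probability $Y_W\ge(\lambda-14\theta^2)d/s$ on the whole net. Finally $\E\bar Z^2\le\max_v\E Z_v^2\le1/d$, so $|\bar Z|\le\theta^2$ with high probability. The lemma follows from~\eqref{eq:Y}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}

\proofpart{(i)}{Clean data}
By \eqref{eq:VC} and~\eqref{eq:center}, with high probability $\norm{T(\Pn)}_\beta\le C\sqrt{d/n}=o(s)$. So Lemma~\ref{lem:local} applies with $\mu=T(\Pn)$.

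Let $x_*=\lambda s/(1+\alpha)$, which solves $x-s\lambda=-\alpha x$. By \eqref{eq:c} and~\eqref{eq:d}, the matrix $\sigma^2(1+x_*)^2I$ has depth at least $\tau(1-\alpha x_*-o(s))$. So does every maximizer $\sigma^2M$. Masses are monotone in the threshold, so \eqref{eq:b} and~\eqref{eq:a} imply
\[
\sqrt{M_{jj}}\le1+x_*+o(s),\qquad\sqrt{v\T Mv/d}\ge1+x_*-s(\lambda-Z_v)-o(s)
\]
for all $j$ and $v$. Hence there is a deterministic sequence $\omega\to0$ such that $B=E/s-(\frac{2\lambda}{1+\alpha}+\omega)I$ satisfies
\begin{equation}\label{eq:B}
B_{jj}\le0\quad\text{for all }j,\qquad v\T Bv\ge-2d(\lambda-Z_v)-o(d)\quad\text{for all }v\in\V.
\end{equation}
Fix $\theta\in(0,1/10]$. Choose $W\in\mathcal W_\theta$ for $B$ by Lemma~\ref{lem:trace}(i), and then $v_1,\dots,v_k$ by Lemma~\ref{lem:deficits}. That lemma holds for all $W$ at once, so it does not matter that $W$ depends on the data. Averaging~\eqref{eq:B} gives
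\[
-30\theta^2d-o(d)\le\frac1k\sum_lv_l\T Bv_l\le\tr(B(I+W))+2\theta^2\norm B_\tr\le-\frac{3\theta}{10}\norm B_\tr.
\]
So with high probability every maximizer has $\norm B_\tr\le101\,\theta d$. As $\theta$ is arbitrary, (i) follows.

\proofpart{(ii)}{Contaminated data}
By passing to subsequences, we may treat the cases below separately. Put $a=\varepsilon/\tau$, and let $C_0$ be a large constant. If $\varepsilon\ge C_0\sqrt{d/n}$, then $a\ge s$, and both bounds follow from Theorem~\ref{th:contamination}(i) and~(ii) with $\delta=1/d$.

Suppose that $\varepsilon\le C_0\sqrt{d/n}$. Then $a\le C_0s/\sqrt\tau=o(d^{-1/2})$, and as before $\norm{T(\Pn)}_\beta=o(s)$ with high probability. By Chebyshev's inequality, with high probability the fraction $\hat\varepsilon$ of contaminating observations satisfies $|\hat\varepsilon-\varepsilon|\le\tau s$. Condition on their indices and apply Lemma~\ref{lem:local} to the clean observations. This changes $s$ by a factor $1+o(1)$. We measure all masses in units of $(1-\hat\varepsilon)\tau$. In these units, the contaminating observations have total mass between $a-s$ and $2(a+s)$.

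By \eqref{eq:c} and~\eqref{eq:d} with $x=0$, the maximal depth is at least $1-2s$. Every slab and co-slab of a maximizer therefore has clean mass at least $1-4(a+s)$. Now \eqref{eq:a} and~\eqref{eq:b}, with $x=\mp C(a+s)$, give the hypotheses of Lemma~\ref{lem:trace}(ii) with $t=3C(a+s)$. This proves the upper bound.

For the lower bound, if $a\le20s$, take $Q=P$ and use~(i). Otherwise, let $Q$ be the point mass at the origin. The origin lies in all slabs with threshold at least $\sigma\rho/2$ and in no co-slab with threshold at least $\sigma/2$. By \eqref{eq:c} and~\eqref{eq:d} with $x=-a/4$, the maximal depth is at least
\[
1+\min\{3a/4-(1+\lambda)s,\ \alpha a/4\}-o(a)\ge1+\alpha a/5.
\]
By~\eqref{eq:b} with $x=-a/6$, every maximizer has $M_{jj}\le1-a/6$ for all $j$. Hence $\norm E_\tr\ge ad/6$.\qed

\medskip
Theorem~\ref{th:exact}(i) says that the leading sampling error in trace norm is deterministic: with high probability, all but $o(d)$ eigenvalues of $\widehat\Sigma/\sigma^2$ equal $1+(\frac{2\lambda}{1+\alpha}+o(1))s$. In particular, $\norm E_\op\ge c\,d^{\gamma/2}\sqrt{d/n}$ on clean data. We have not proved a matching operator norm upper bound for clean data, since our argument does not exclude a few exceptional eigenvalues. The lower bounds already show that, for every $\alpha<2$, neither term of the rate $\varepsilon+\sqrt{d/n}$ extends to the standard scatter halfspace median with a dimension-free constant.

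\end{document}
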